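\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf A Cascade Proof of Ultimate Boundedness for Adaptive
Disturbance Observer-based Integral-Terminal Sliding Mode Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This note gives a short proof of the boundedness theorem of Koley and Roy
for an adaptive observer-based sliding mode controller, acting on a chain of
integrators whose matched disturbance has a bounded derivative. The adaptive
gain is never negative, so the switching term can be dropped from the energy
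balance. What remains is a cascade of two scalar inequalities. Their weighted
sum gives global uniform ultimate boundedness of the errors for all positive
design parameters. With unit weight, and under the gain conditions of the
original proof, the same sum gives the explicit ultimate bound and reaching
time. We also prove that the plant state is ultimately bounded when the
terminal exponent is sufficiently close to one, a step that the original
proof asserts without argument.
\end{abstract}

\section{Introduction}
Sliding Mode Control (SMC) rejects a matched disturbance by means of a
switching term that dominates it \cite{utkin}. Full-order terminal designs
\cite{feng} take as their sliding motion the finite-time stable dynamics of
Bhat and Bernstein \cite{bhat}. When the size of the disturbance is unknown,
the switching gain is adapted online \cite{plestan}. One way to keep that gain
bounded is leakage, or $\sigma$-modification \cite{ioannou}, which was used
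for adaptive SMC in \cite{roy}.

Koley and Roy \cite{koley} place such a gain inside a disturbance observer and
combine it with a full-order integral-terminal sliding manifold. Their main
theorem states that the closed loop is ultimately bounded, with an explicit
bound and reaching time. Their proof, the only one we know, treats the sliding
variable, the observer error and the gain error as a feedback loop. It absorbs
three cross terms into the leakage, and it needs two gain conditions that the
statement of the theorem does not list.

Our proof opens this loop, since the sign of the adaptive gain alone suffices
to bound the first two errors. The observation is in the spirit of Ortega and
Panteley \cite{ortega}, who traced the stabilising action of a different
adaptive scheme to its linear part. The tools are standard. Adding weighted
dissipation inequalities is the usual treatment of a cascade \cite{sontag}.
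For the plant state we use the continuity argument of \cite{bhat} and dilated
ellipsoids as in \cite{polyakov}. That step is an instance of the known
robustness of homogeneous systems \cite{bernuau}, and we prove it directly.
The note offers the following.
\begin{itemize}
\item A proof of the error bounds of \cite{koley} from one sign observation
and two uses of the inequality $2ab\leqslant a^2+b^2$.
\item Boundedness of the errors, by the same computation, for all positive
design parameters. The two gain conditions are needed only for the explicit
formulas, which are undefined without them.
\item A proof of the passage from the errors to the plant state, for terminal
exponents sufficiently close to one.
\end{itemize}

In what follows, $\|\cdot\|$ is the Euclidean norm and
$e_n=[0,\dots,0,1]^T$. Solutions are understood in the sense of Filippov, so
$\sgn(0)$ may take any value in $[-1,1]$ and differential relations hold
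almost everywhere. No constant depends on the initial time, which we take to
be zero.

\section{Problem Formulation}
The plant of \cite{koley} is
\begin{equation}\label{plant}
\begin{cases}
\dot x_i=x_{i+1}, \qquad 1\leqslant i<n,\\
\dot x_n=f_n(\mathbf{x},t)+b(\mathbf{x},t)u+d,
\end{cases}
\end{equation}
where $f_n$ and $b\neq0$ are known. The continuous function
$d=f_\Delta(\mathbf{x},t)+d_0(\mathbf{x},t)$ collects the model error and the
external disturbance.

\begin{assumption}\label{ass}
Along trajectories, $d$ is locally absolutely continuous and
$|\dot d|\leqslant k$. The constant $k>0$ is not available to the controller.
\end{assumption}

The sliding variable is given by
\begin{equation}\label{ss}
s=x_n-z,\qquad
\dot z=\varphi(\mathbf{x}):=-\sum_{i=1}^nC_i|x_i|^{\alpha_i}\sgn(x_i),
\end{equation}
with $z(0)=x_n(0)$. The polynomial $p^n+C_np^{n-1}+\dots+C_1$ is Hurwitz, and
the exponents satisfy $\alpha_{n+1}=1$, $\alpha_n=\alpha\in(0,1)$ and
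$\alpha_{i-1}=\alpha_i\alpha_{i+1}/(2\alpha_{i+1}-\alpha_i)$. The recursion
says that the numbers $1/\alpha_i$ are in arithmetic progression, so
\begin{equation}\label{weights}
\alpha_i=\frac{q}{r_i},\qquad q=\frac{\alpha}{1-\alpha},\qquad r_i=q+n+1-i.
\end{equation}
The design takes $\alpha\in(1-\varepsilon,1)$, with $\varepsilon$ left
unspecified in \cite{koley}. As in \cite{bhat}, where this condition
originates, we read it as holding for a sufficiently small $\varepsilon$
determined by the $C_i$. Only Theorem~\ref{th:state} uses it.

\begin{definition}[Boundedness \cite{khalil}]
A closed-loop signal $\xi$ is \emph{globally uniformly bounded} (GUB) if, for
each $\rho>0$, there is $\beta(\rho)$ such that $\|\xi(0)\|\leqslant\rho$
implies $\|\xi(t)\|\leqslant\beta(\rho)$ for all $t\geqslant0$. It is
\emph{globally uniformly ultimately bounded} (GUUB) if there are
$\beta_\infty$, independent of $\rho$, and $T(\rho)$ such that
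$\|\xi(0)\|\leqslant\rho$ implies $\|\xi(t)\|\leqslant\beta_\infty$ for all
$t\geqslant T(\rho)$.
\end{definition}

We aim to establish both properties for the controller of \cite{koley}, first
for its errors and then for the plant state.

\section{Boundedness of the Adaptive SMC by a Cascade Argument}
The main theorem of \cite{koley} is stated here in two parts.
Theorem~\ref{th:main} covers what its original proof derives, and
Theorem~\ref{th:state} covers the plant state.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold, let $\kappa,\lambda,\mu,\tau_0>0$, and put
$\tau=\mu+1+\tau_0$. Apply to \eqref{plant}, \eqref{ss} the control
\begin{equation}\label{control}
u=b^{-1}\bigl(-f_n+\varphi(\mathbf{x})-\kappa s-\hat d\bigr),
\end{equation}
with the observer and the adaptation law
\begin{equation}\label{observer}
\begin{cases}
\hat d=\lambda(x_n-\zeta),\\
\dot\zeta=f_n+bu+\hat d-\frac{\hat k}{\lambda}\sgn(\tilde d)-\frac{s}{\lambda},\\
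\dot{\hat k}=-\tau\hat k+\mu|s|,\qquad \hat k(0)>0.
\end{cases}
\end{equation}
Write $\tilde d=d-\hat d$, $\tilde k=k-\hat k$,
$\mathcal{S}=[s,\tilde d,\tilde k]^T$, $V=\frac12\|\mathcal{S}\|^2$ and
$\bar\delta=\frac12\tau k^2$.

(a) The error $\mathcal{S}$ is GUB and GUUB.

(b) Suppose that
$\gamma=\min\{\kappa-\frac{\mu}{2},\lambda-\frac12,\frac{\tau_0}{2}\}$ is
positive, and let $0<\theta<\gamma$. Then
\begin{equation*}
\|\mathcal{S}(t)\|\leqslant\mathcal{B}=\sqrt{\frac{2\bar\delta}{\gamma-\theta}}
\qquad\text{for all } t\geqslant t_r,
\end{equation*}
where $t_r=0$ if $\|\mathcal{S}(0)\|\leqslant\mathcal{B}$, and otherwise
\begin{equation}\label{tr}
t_r=\frac{1}{2\gamma}\ln\left[\frac{V(0)-\frac{\bar\delta}{\gamma}}
{\bar\delta\bigl(\frac{1}{\gamma-\theta}-\frac1\gamma\bigr)}\right].
\end{equation}
\end{theorem}

\begin{proof}
Substituting \eqref{control} and \eqref{observer} gives
\begin{equation*}
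\dot s=-\kappa s+\tilde d,\qquad
\dot{\tilde d}=-s-\lambda\tilde d-\hat k\sgn(\tilde d)+\dot d .
\end{equation*}
Since $e^{\tau t}\hat k$ is nondecreasing, $\hat k>0$, and the switching term
can only decrease $\tilde d^2$. The products $s\tilde d$ cancel. Hence, for any
$c>0$, the bound $2ck|\tilde d|\leqslant\tilde d^2+c^2k^2$ yields
\begin{equation}\label{one}
c\,\tfrac{d}{dt}(s^2+\tilde d^2)\leqslant
-2c\kappa s^2-(2c\lambda-1)\tilde d^2+c^2k^2 .
\end{equation}
Next, $\dot{\tilde k}=\tau(v-\tilde k)$ with $v=k-\mu|s|/\tau$. As
$2\tilde kv\leqslant\tilde k^2+v^2$ and $\mu<\tau$,
\begin{equation}\label{two}
\tfrac{d}{dt}\tilde k^2\leqslant\tau(v^2-\tilde k^2)
\leqslant-\tau\tilde k^2+\mu s^2+\tau k^2 .
\end{equation}
Adding the two, we find that $U=c(s^2+\tilde d^2)+\tilde k^2$ satisfies
\begin{equation}\label{sum}
\dot U\leqslant-aU+(c^2+\tau)k^2,
\end{equation}
where $a=\min\{2\kappa-\mu/c,\;2\lambda-1/c,\;\tau\}$.

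For (a), take $c\geqslant1$ so large that $a>0$. Then
\begin{equation*}
\|\mathcal{S}(t)\|^2\leqslant U(t)\leqslant
c\|\mathcal{S}(0)\|^2e^{-at}+(c^2+\tau)k^2/a .
\end{equation*}

For (b), take $c=1$. Then $U=2V$, $a\geqslant2\gamma$ and
$(1+\tau)k^2\leqslant4\bar\delta$, so \eqref{sum} gives
\begin{equation*}
V(t)\leqslant\bar\delta/\gamma+\bigl(V(0)-\bar\delta/\gamma\bigr)e^{-2\gamma t}.
\end{equation*}
For $t\geqslant t_r$ the right side is at most
$\bar\delta/(\gamma-\theta)=\frac12\mathcal{B}^2$.
\end{proof}

\begin{remark}
These estimates hold for as long as a solution exists, and they exclude escape
in finite time. Indeed, \eqref{ss} gives
\begin{equation}\label{xdyn}
\dot{\mathbf{x}}=F(\mathbf{x})+\dot s\,e_n,\qquad
F(\mathbf{x})=[x_2,\dots,x_n,\varphi(\mathbf{x})]^T,
\end{equation}
where $\dot s=\tilde d-\kappa s$ is bounded and $F$ grows at most linearly.
Also $|d(t)|\leqslant|d(0)|+kt$. Thus $\mathbf{x}$, $z=x_n-s$ and
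$\zeta=x_n-(d-\tilde d)/\lambda$ are bounded on bounded intervals.
\end{remark}

\begin{remark}
The time \eqref{tr} is half of that stated in \cite{koley}, so the stated one
follows. The statement in \cite{koley} calls $\mathcal{B}$ a bound on
$\|\mathcal{S}\|^2$, while its proof bounds $\|\mathcal{S}\|$. The square is a
misprint. If $d\equiv0$ and $\hat d(0)=0$, then $\|\mathcal{S}\|^2\to k^2$,
which exceeds $\mathcal{B}=k\sqrt{\tau/(\gamma-\theta)}$ for large $k$.
\end{remark}

\begin{remark}
The proof in \cite{koley} ends by transferring the bound from $s$ to the state
trajectories. The pair $\mathcal{B},t_r$ cannot apply to $\mathbf{x}$ itself,
because $\mathbf{x}(0)$ can be arbitrarily large while $V(0)$ stays fixed.
Boundedness of $\mathbf{x}$ therefore needs its own argument, whichever proof
of Theorem~\ref{th:main} is used.
\end{remark}

\begin{theorem}\label{th:state}
There is $\varepsilon\in(0,1)$, depending only on $C_1,\dots,C_n$, with the
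following property. If $\alpha\in(1-\varepsilon,1)$ and Assumption~\ref{ass}
holds, then the signal $(\mathbf{x},\mathcal{S})$ of the closed loop in
Theorem~\ref{th:main} is GUB and GUUB for all $\kappa,\lambda,\mu,\tau_0>0$.
\end{theorem}

\begin{proof}
As $\alpha\to1$, $F(y)$ tends to $Ay$ uniformly on compact sets, where $A$ is
the Hurwitz companion matrix of the $C_i$. Let $W(y)=y^TPy$, where $P>0$ solves
$PA+A^TP=-I$. Since $\nabla W\cdot Ay=-\|y\|^2$, there is $\varepsilon$ such
that $\nabla W\cdot F<0$ on the ellipsoid $\{W=1\}$ for every
$\alpha\in(1-\varepsilon,1)$. Fix such an $\alpha$ and put
$R=\operatorname{diag}(r_i)$. By compactness, there is $\eta>0$ such that
\begin{equation}\label{inward}
\nabla W(y)\cdot\bigl(F(y)+w_1e_n-w_2Ry\bigr)<0
\end{equation}
whenever $W(y)=1$ and $|w_1|,|w_2|\leqslant\eta$.

Let $\|(\mathbf{x},\mathcal{S})(0)\|\leqslant\rho$. By
Theorem~\ref{th:main}(a), $|\dot s|\leqslant\eta M^q$ for all $t$, and
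$|\dot s|\leqslant\eta L_\infty^q$ for $t\geqslant T$. Here $M$ and $T$ depend
on the initial data only through $\rho$, and $L_\infty>0$ does not depend on
them. Define
\begin{equation*}
L(t)=\max\{L_0-\eta t,\,L_\infty\},\qquad y_i=x_i/L^{r_i},
\end{equation*}
with $L_0=L_0(\rho)\geqslant M+\eta T$ so large that $W(y(0))<1$. Then
$|L^{-q}\dot s|\leqslant\eta$ and $|\dot L|\leqslant\eta$. By \eqref{weights}
and \eqref{xdyn},
\begin{equation*}
L\dot y=F(y)+L^{-q}\dot s\,e_n-\dot L\,Ry .
\end{equation*}
This holds for left derivatives at every $t>0$, since $\dot s$ is continuous
and $L$ is piecewise linear. At a first time with $W(y)=1$, the left derivative
of $W(y)$ would be negative by \eqref{inward}, which is impossible. So $W(y)<1$
for all time, and $|x_i(t)|\leqslant KL(t)^{r_i}$ with
$K=\max_{W(y)\leqslant1}\|y\|$. Both claims follow, because $L$ is
nonincreasing and equals $L_\infty$ for $t\geqslant L_0/\eta$.
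\end{proof}

\begin{remark}
The particular $\varepsilon$ found above is not essential. If the origin of a
continuous vector field $F$ is globally asymptotically stable, Kurzweil's
converse theorem \cite{kurzweil} provides a smooth, positive definite, radially
unbounded $W$ with $\nabla W\cdot F<0$ away from the origin. With that $W$, the
same proof covers every $\alpha\in(0,1)$ for which the ideal sliding motion
$\dot{\mathbf{x}}=F(\mathbf{x})$ is globally asymptotically stable.
\end{remark}

\section{Illustrative Example}
The example in \cite{koley} has $\kappa=\lambda=\tau=5$, $\mu=2$ and
$d=\sin(2\pi t)$. Thus $k=2\pi$, $\gamma=1$ and $\mathcal{B}>\sqrt5\,k>14$.
Inequality \eqref{one} can also be used on its own. With $c=1/5$ it gives
\begin{equation*}
\tfrac{d}{dt}(s^2+\tilde d^2)\leqslant-5(s^2+\tilde d^2)+k^2/5,
\end{equation*}
so $\limsup_{t\to\infty}\|(s,\tilde d)\|\leqslant k/5<1.26$. The adaptation law
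then gives $\limsup_{t\to\infty}\hat k\leqslant2k/25$. The adaptive gain
therefore ends far below $k$, in agreement with the known fact that a leakage
law need not identify its parameter \cite{karafyllis}.

If $\kappa$ is lowered to $1$, then $\gamma=0$ and the bounds of \cite{koley}
are undefined. Inequality \eqref{sum} still applies, with $c=2$ and $a=1$.

\section{Comparison with the Original Proof}
Both proofs are elementary and use quadratic functions, and for $c=1$ our
function is twice that of \cite{koley}. The factor two in \eqref{tr} could also
be extracted from the estimates there. The difference lies in the switching
term.

In \cite{koley} the sign of $\hat k$ is recorded, but the term
$-\hat k|\tilde d|$ is kept and merged with $k|\tilde d|$ into
$\tilde k|\tilde d|$. This makes $\tilde k$ an input to the observer error and
closes a loop through all three errors. The products $\tilde k|\tilde d|$,
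$\tilde k|s|$ and $\tilde k\hat k$ must then be estimated one by one and
balanced against $\tau$. A weight alone does not remove this balance. Once the
first two products are bounded in absolute value, absorbing them requires
$c<4\lambda\tau$ and $c>\mu^2/(4\kappa\tau)$ respectively, and these conflict
when $\kappa\lambda$ is small.

Dropping $-\hat k|\tilde d|$ removes the loop. Inequality \eqref{one} contains
nothing from the adaptation law, and \eqref{two} is the estimate for a stable
first-order filter. Nothing limits $c$ from above, which is why the single
inequality \eqref{sum} gives both the explicit constants and boundedness for
all positive design parameters.

\end{document}
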